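# Two Generic Domains Suffice: Conditional Invariance with Continuous Labels in Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conditional alignment seeks a representation whose law given the label is the same in two domains. We ask what this implies for unobserved domains. The label is real, and the data law depends analytically on finitely many content and style parameters. These parameters vary with the label, and only the style parameters change between domains. For almost every smooth dependence on the label, we prove the following: 1) any measurable encoder with conditional discrepancy $\eta$ on the two domains has discrepancy $O(\eta^\kappa)$, for some $\kappa>0$, on all domains with style parameters in a given bounded set; 2) for Gaussian latent variables under arbitrary nonlinear mixing, the bound improves to the optimal form $\eta^{1-O(1/\log\log(1/\eta))}$; 3) in this Gaussian model, constrained empirical risk minimization over a class of finite pseudo-dimension matches every content-only predictor of the class on all these domains, up to $n^{-1/2+\epsilon}$ under the source label law. We also show that the transfer bound fails for finitely many labels, for analytic dependence on the label, and for Laplace noise. The main tool is that the graph of almost every smooth real function is not pluripolar.*

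## 1. Discussions

**What does conditional alignment select?**

Many adaptation methods look for an encoder $F:X\to Z$ with $P^s_{Z|Y}=P^t_{Z|Y}$ [1, 2, 3]. Luo and Ren [1] designed the conditional kernel Bures (CKB) metric to pursue this goal even when $Y$ is continuous. Their supplement points out that the existence of such an $F$ is commonly assumed and little understood. The usual error bounds [3, 4] concern only the two domains that were aligned. They leave open whether $F$ has removed the domain-specific information, or has merely arranged for it to cancel on this particular pair.

We answer this question for continuous labels in analytic models. For almost every pair of domains, cancellation is impossible. An encoder that is nearly invariant on the pair is nearly invariant under every bounded change of style (Theorems 1 and 2). The encoder may be discontinuous or randomized. The style may have any finite dimension, and a scalar label suffices. For Gaussian latent variables we also determine the optimal modulus and, under a spanning condition, all exactly invariant encoders (Theorem 3). This leads to a finite-sample guarantee on unseen domains (Theorem 4).

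**Why does a continuous label help?**

As the label varies, the parameters of the two domains trace a curve. Conditional invariance says that certain analytic functions are small on this curve. A curve is a very thin set, so one would not expect to learn anything away from it. We show, however, that almost every smooth curve controls analytic functions as a set with interior does. The proof constructs one such curve and transfers the property to its perturbations through the leading coefficient of a determinant.

**Relation to other results.**

**Connection:** For linear structural models, conditional invariance on sufficiently many source domains extends to a new domain [5, 6]. Under linear mixing, logarithmically many [7] or boundedly many [8] domains can suffice. Under nonlinear mixing with binary labels, Rosenfeld et al. [9] construct predictors that look invariant in training and fail after a shift. Our Gaussian model is a continuous-label version of theirs. Nonlinear latent variables can be identified by fitting a generative model with an injective mixing map [10, 11, 12]. Tang and Zhang [13] observe that our constraint, known in fairness as equalized odds, is restrictive for deterministic regression.

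Mathematically, the case of exact invariance is a completeness argument. It is in the tradition of similar tests [14] and of generic completeness [15]. Diederich and Fornæss [16] found the first smooth non-pluripolar curve in $\mathbb C^2$, and Coman, Levenberg and Poletsky [17] showed that quasianalytic graphs are pluripolar. The link between Vandermonde determinants and pluripolarity is due to Levenberg and Taylor [18], and Lemma 5 is a version of it.

**Difference:** We assume no linearity and fit no generative model. The conclusion follows from the alignment constraint alone, for all encoders at once and without an injective mixing map. It is also quantitative, which is what allows estimation from samples. For this we prove that non-pluripolarity is the typical case among smooth real graphs.

**About CKB and the scope of the results.**

CKB compares conditional covariances after averaging them over the label. With uniform labels, replacing $y$ by $1-y$ leaves that average unchanged. We therefore compare the conditional laws label by label, and we do not claim that a small CKB value suffices. Our discrepancy does not involve the label marginals, so the two domains may have label shift.

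Both observed domains must be labelled, while nothing is needed from the unseen ones. The constants depend on the model and on the pair of domains, and they may be very large in high dimension. Proposition 1 shows that none of the three main assumptions can simply be dropped: a continuous label, a generic pair, and an analytic model.

## 2. Model Details

Let $y\in[0,1]$ be the label, $a\in\mathbb R^k$ a content parameter and $b\in\mathbb R^p$ a style parameter, where $k\ge0$ and $p\ge1$. A *model* is a family of probability measures $P_{y,a,b}$ on a measurable space $\mathcal X$. A *test function* is a measurable $f:\mathcal X\to[-1,1]$, and we write
$$u_f(y,a,b)=\int f\,dP_{y,a,b}.$$

**Definition 1 (analytic model)** *The model is analytic if all $u_f$ extend holomorphically to one open subset of $\mathbb C^{1+k+p}$ containing $[0,1]\times\mathbb R^{k+p}$, and the extensions are bounded on compact sets uniformly in $f$.*

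A regular exponential family whose natural parameter is a real-analytic function of $(y,a,b)$ is an analytic model. Indeed, $u_f$ is a ratio of Laplace transforms whose denominator does not vanish near real parameters. The property is preserved when the data pass through any fixed measurable map or noisy channel. Our main example is the *Gaussian model*
$$X=g(\mathsf C,\mathsf S),\qquad \mathsf C=L(y,a)+\xi,\qquad \mathsf S=b+\xi'. \tag{1}$$
Here $\xi,\xi'$ are independent standard Gaussian vectors, $L$ is linear, and $g$ is an arbitrary measurable map.

Put $D=k+2p$. A *mechanism* is a Hölder continuous map
$$\mu=(\alpha,\beta_s,\beta_t):[0,1]\to\mathbb R^D .$$
In domain $i\in\{s,t\}$, the law of $X$ given $Y=y$ is $P^i_y=P_{y,\alpha(y),\beta_i(y)}$. An unseen domain keeps $\alpha$ and uses any measurable style function $\beta$. The observed and unseen gaps of a test function are
$$w_f(y)=\int f\,dP^s_y-\int f\,dP^t_y,\qquad 
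\Delta_R(f)=\sup_{y\in[0,1]}\ \sup_{b,b'\in[-R,R]^p}\big|u_f(y,\alpha(y),b)-u_f(y,\alpha(y),b')\big| .$$

An *encoder* is a Markov kernel $F$ from $\mathcal X$ to a standard Borel space, and $PF$ is the law of its output when $X\sim P$. Its observed and unseen discrepancies are
$$\delta(F)=\int_0^1\mathrm{TV}(P^s_yF,P^t_yF)\,dy,\qquad \Delta_R(F)=\sup_{B\text{ Borel}}\Delta_R\big(F(\cdot,B)\big).$$
Thus $\Delta_R(F)$ is the largest total variation distance between conditional laws of $Z$, over all labels and all pairs of domains with style bounded by $R$.

For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients.

**Definition 2 (rich mechanism)** *A mechanism $\mu$ is rich if there is $A<\infty$ such that*
$$\|q\|\le A^N\max_{y\in[0,1]}|q(y,\mu(y))| \tag{2}$$
*for all $N\ge1$ and all complex polynomials $q$ of degree at most $N$ in each of $D+1$ variables.*

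Richness does not refer to the model. A rich mechanism therefore works for all analytic models simultaneously.

## 3. Results on Unseen Domains

The first theorem says that almost every mechanism is rich.

**Theorem 1** *For every $D$ there is $\Gamma\in C^\infty([0,1];\mathbb R^D)$ such that, for every Hölder continuous $\mu_0$, the mechanism $\mu_0+\lambda\Gamma$ is rich for Lebesgue-almost every $\lambda\in\mathbb R$. Consequently:*

*(a) rich mechanisms are prevalent, in the sense of [19], in $C^r([0,1];\mathbb R^D)$ for $r=1,2,\dots,\infty$;*

*(b) a Gaussian process with Hölder paths is almost surely rich if its Cameron–Martin space contains $\Gamma$.*

Part (b) covers independent Matérn coordinates of any finite smoothness, since their Cameron–Martin spaces are Sobolev spaces.

**Theorem 2** *Let the model be analytic and $\mu$ be rich. For every $R>0$ there are $C,\kappa>0$ such that all test functions $f$ and all encoders $F$ satisfy*
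$$\Delta_R(f)\le C\Big(\int_0^1|w_f|\Big)^\kappa,\qquad \Delta_R(F)\le C\,\delta(F)^\kappa .$$

The first inequality holds for each $f$ separately. Hence total variation may be replaced on both sides by any integral probability metric with test functions bounded by one, such as MMD with a kernel bounded by one.

**Theorem 3** *Consider the Gaussian model with a rich mechanism.*

*(a) For every $R>0$ there is $C$ such that, for $0<\eta\le e^{-e}$ and every encoder $F$,*
$$\delta(F)\le\eta\quad\Longrightarrow\quad\Delta_R(F)\le\eta^{\,1-C/\log\log(1/\eta)} .$$
*The same bound holds for $\Delta_R(f)$ whenever $\int_0^1|w_f|\le\eta$.*

*(b) Suppose that $L$ is onto. Then $\delta(F)=0$ if and only if there is a Markov kernel $\bar F$ with $F(g(c,v),\cdot)=\bar F(c,\cdot)$ for Lebesgue-almost all latent values $(c,v)$.*

Suppose, in (b), that $\mathsf C$ is a measurable function of $X$. Then $\mathsf C$ is conditionally invariant, and every other conditionally invariant representation is a randomized function of it. This settles the existence question of [1] for this model.

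It is argued in [1] that conditional methods benefit from many categories. The next statement quantifies such a benefit for classes placed along a continuous label.

**Corollary 1** *Let the model be analytic and $\mu\in C^r$ be rich, where $1\le r<\infty$. Let $K\ge r$ be an integer. If $\mathrm{TV}(P^s_yF,P^t_yF)\le\eta$ for $y=0,\frac1K,\dots,1$, then*
$$\Delta_R(F)\le C(\eta+K^{-r})^\kappa,$$
*where $C,\kappa>0$ do not depend on $F,\eta,K$. In the Gaussian model any $\kappa<1$ is admissible.*

We turn to learning in the Gaussian model. Each observed domain supplies $n$ independent labelled examples. The label densities $\pi_s,\pi_t$ are unknown and bounded below on $[0,1]$ by some $\pi_0>0$. Let $\mathcal H$ be a countable class of predictors $\mathcal X\to[0,1]$ of finite pseudo-dimension. Let $X_i(y)$ be the input of the example in domain $i$ whose label is nearest to $y$. We compare the first two conditional moments of a prediction through
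$$\hat\delta(h)=\max_{j=1,2}\ \sup_{v\in[0,1]}\Big|\int_0^v\big[h(X_s(y))^j-h(X_t(y))^j\big]dy\Big| .$$
Let $\hat h$ minimize the empirical squared error on the source, to within $1/n$, subject to
$$h\in\mathcal H,\qquad\hat\delta(h)\le\tau_n:=(\log n)^2/\sqrt n .$$
If no predictor is feasible, choose $\hat h$ arbitrarily. Write $\mathcal R_\beta(h)=\mathbb E(h(X)-Y)^2$ for the risk under label density $\pi_s$ and style function $\beta$.

**Theorem 4** *In this setting let $\mu\in C^r$ be rich, where $1\le r<\infty$. Suppose that $h^*\in\mathcal H$ and that $h^*(g(c,v))$ does not depend on $v$. For all $R,\epsilon>0$ and all sufficiently large $n$, with probability at least $1-1/n$,*
$$\sup_{\beta:[0,1]\to[-R,R]^p}\mathcal R_\beta(\hat h)\le\mathcal R_{\beta_s}(h^*)+n^{-\frac r{2r+2}+\epsilon}.$$
*If $\mu\in C^\infty$, the last term can be replaced by $n^{-1/2+\epsilon}$.*

If $h^*(X)=\mathbb E_s[Y\mid\mathsf C]$, no measurable predictor has a smaller worst-case risk than $h^*$, because for $\beta\equiv0$ the style is independent of $(\mathsf C,Y)$. In that case $\hat h$ approaches the minimax risk over infinitely many domains after seeing two of them.

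The last two statements describe what happens at the boundary of our assumptions.

**Proposition 1** *In (1), let $k\ge1$ and $L(y,a)=a$, and let $g$ be the identity.*

*(a) For every $R>0$ there are encoders $F_N$ and numbers $\eta_N\to0$ with $\Delta_R(F_N)\le\eta_N$ and $\Delta_{2R}(F_N)\ge\eta_N^{1-1/\log\log(1/\eta_N)}$.*

*(b) Given finitely many labels and finitely many domains, some encoder is exactly conditionally invariant on all of them and is not invariant, at one of these labels, under other styles in $[-1,1]^p$.*

*(c) If $\mu$ is real-analytic near $[0,1]$ and $\alpha_1$ is nonconstant, there are $c,C>0$ and encoders with $\delta(F_N)\le e^{-cN^2}$ and $\Delta_1(F_N)\ge e^{-CN\log N}$ for all large $N$.*

*(d) Replace the Gaussian coordinates of $\xi,\xi'$ by independent standard Laplace variables. If $\mu\in C^1$ and $\alpha_1$ is nonconstant, some encoder has $\delta(F)=0<\Delta_1(F)$.*

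By (a), the form of the modulus in Theorem 3 could not be improved even if *all* domains with style in a given cube were observed. By (c), analytic mechanisms admit no Hölder bound. Exact identification can nevertheless hold for them, for example for generic one-layer networks of width at least $D$.

**Proposition 2** *In the Gaussian model with $L(y,a)=a$, let*
$$\mu(y)=\mu_*+\mathbf M\big(\tanh(\omega_jy+\vartheta_j)\big)_{j=1}^H .$$
*If $\mathbf M\in\mathbb R^{D\times H}$ has rank $D$ and the $\omega_j>0$ are linearly independent over $\mathbb Q$, then the conclusion of Theorem 3(b) holds.*

## 4. Proofs

### 4.1. Preliminary: Polynomials, Pluripolar Sets and Empirical Processes

Constants $c,C$ may change from line to line. They never depend on the test function, the encoder, the polynomial degree or the sample size. Since $\Delta_R$ increases with $R$, in the upper bounds we assume that $R\ge1$ and
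$$E:=\{(y,\mu(y)):y\in[0,1]\}\subset\mathcal K:=[0,1]\times[-R,R]^D .$$

For a nonzero polynomial $q$, the Mahler measure $\mathfrak M(q)$ is the geometric mean of $|q|$ on the unit torus. It is multiplicative. Let $\|q\|_2$ be the Euclidean norm of the coefficient vector.

**Lemma 1 ([20])** *If $q$ has degree at most $N_l$ in its $l$-th variable, then $\mathfrak M(q)\le\|q\|_2$ and $\|q\|\le2^{\sum_lN_l}\mathfrak M(q)$.*

The next lemma combines theorems of Josefson and Siciak. Its hypothesis makes Siciak's extremal function locally bounded, so the set is not pluripolar.

**Lemma 2 ([21], Sections 4.7, 5.1 and 5.2)** *Let $E\subset\mathbb C^d$ be compact. Suppose that $\|q\|\le A^N\max_E|q|$ for all $N\ge1$ and all polynomials of degree at most $N$. If a plurisubharmonic function on a connected open neighbourhood of $E$ equals $-\infty$ on $E$, then it is identically $-\infty$.*

**Lemma 3 ([22], Theorem 4.1.9)** *A sequence of nonpositive subharmonic functions on a connected open set either tends to $-\infty$ uniformly on compact sets or has a subsequence converging in $L^1_{\rm loc}$.*

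The last lemma is the standard combination of symmetrization, contraction, the entropy bound for VC-subgraph classes and the bounded differences inequality.

**Lemma 4 ([23, 24])** *Let $\mathcal H$ be a countable class of $[0,1]$-valued functions of pseudo-dimension $V$. Let $(X_l,Y_l)$, $l\le n$, be independent. Let $\varphi_l(\cdot,y)$ be $\Lambda$-Lipschitz on $[0,1]$, with $\varphi_l(0,y)=0$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_{h\in\mathcal H}\Big|\sum_l\big[\varphi_l(h(X_l),Y_l)-\mathbb E\varphi_l(h(X_l),Y_l)\big]\Big|\le C\Lambda\sqrt{n(V+x)},$$
*where $C$ is universal.*

### 4.2. Proof of Theorem 1

We first reduce richness to a determinant estimate. Let $M\ge2$ be a power of two, put $m=M^{D+1}$, and let $\mathcal Y_M\subset[0,1]$ have $m$ elements. Define the $m\times m$ matrix
$$\mathbf V_M(\mu)=\big[\,y^j\mu(y)^\nu\,\big],$$
with rows indexed by $y\in\mathcal Y_M$ and columns by $(j,\nu)\in\{0,\dots,M-1\}^{1+D}$.

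**Lemma 5** *If $\limsup_M|\det\mathbf V_M(\mu)|^{1/(mM)}=c_0>0$, then the mechanism $\mu$ is rich.*

**Proof** Let $q$ have degree at most $N$ in each variable, normalized by $\mathfrak M(q)=1$. Put $\varepsilon=\max_E|q|$ and $\ell=\lfloor M/(2N)\rfloor$. By Lemma 1, every polynomial $\tilde q$ of degree less than $M$ in each variable satisfies
$$\max_E|\tilde q|\le R^{(D+1)M}\|\tilde q\|\le(2R)^{(D+1)M}\mathfrak M(\tilde q). \tag{3}$$
The matrix $\mathbf V_M(\mu)$ maps coefficient vectors to values at $m$ points of $E$. Since $\mathfrak M(\tilde q)\le\|\tilde q\|_2$, all its singular values are at most $\Lambda=\sqrt m\,(2R)^{(D+1)M}$.

Consider the polynomials $q^\ell\tilde q$, where $\tilde q$ has degree less than $M/2$ in each variable. They have degree less than $M$ in each variable and form a subspace of dimension $2^{-D-1}m$. We have $\mathfrak M(\tilde q)=\mathfrak M(q^\ell\tilde q)\le\|q^\ell\tilde q\|_2$, so (3) gives
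$$\max_E|q^\ell\tilde q|\le\varepsilon^\ell(2R)^{(D+1)M}\|q^\ell\tilde q\|_2 .$$
By the min-max principle, at least $2^{-D-1}m$ singular values are at most $\Lambda\varepsilon^\ell$. Therefore
$$|\det\mathbf V_M(\mu)|^{1/(mM)}\le m^{1/(2M)}(2R)^{D+1}\varepsilon^{2^{-D-1}\ell/M}.$$
Letting $M\to\infty$ gives $c_0\le(2R)^{D+1}\varepsilon^{2^{-D-2}/N}$, and hence $\varepsilon\ge C^{-N}$. Lemma 1 gives $\|q\|\le2^{(D+1)N}$, and (2) follows. ∎

**Proof of Theorem 1** *(i) Construction of $\Gamma$.* Put $Q=2^{D+2}$. For $e=(e_0,\dots,e_D)\in\{0,1\}^{D+1}$ let $d(e)=2\sum_{l=0}^D2^le_l$. These are the even integers from $0$ to $Q-2$. The closed intervals $[d(e)/Q,(d(e)+1)/Q]$ are disjoint modulo one. Hence there is a smooth $1$-periodic function $\phi:\mathbb R\to\mathbb R^D$ that equals $(e_1,\dots,e_D)$ on the interval indexed by $e$. Note that this value ignores $e_0$. Set
$$\Gamma(y)=\sum_{j\ge1}3^{-j^2}\phi(Q^{j-1}y).$$
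Since $\sum_j3^{-j^2}Q^{jr}<\infty$ for every $r$, we have $\Gamma\in C^\infty$.

For $M=2^J$, let $\mathcal Y_M$ consist of the $M^{D+1}$ points
$$y=\sum_{j=1}^Jd(e^{(j)})Q^{-j},\qquad e^{(1)},\dots,e^{(J)}\in\{0,1\}^{D+1}.$$
The fractional part of $Q^{j-1}y$ lies in the interval indexed by $e^{(j)}$ when $j\le J$, and it is zero when $j>J$. Thus $\Gamma_l(y)=\sum_{j\le J}3^{-j^2}e_l^{(j)}$. Define the $M$-point sets
$$B=\Big\{\sum_{j\le J}3^{-j^2}\sigma_j:\sigma\in\{0,1\}^J\Big\},\qquad T=\Big\{\sum_{j\le J}2Q^{-j}\sigma_j:\sigma\in\{0,1\}^J\Big\}.$$
Then $\Gamma$ maps $\mathcal Y_M$ onto $B^D$, and each fibre is a translate of $T$.

*(ii) The determinant of $\Gamma$.* For a finite set $S\subset\mathbb R$, let $\mathcal V(S)$ be the product of the distances between unordered pairs of its points. Group the rows of $\mathbf V_M(\Gamma)$ by the value $v=\Gamma(y)$. The matrix then factors into two matrices:

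- a block diagonal matrix with one Vandermonde block $[y^j]$ for each fibre;
- up to reordering, a direct sum of $M$ copies of $[v^\nu]_{v\in B^D,\nu}$, which is the $D$-th Kronecker power of the Vandermonde matrix of $B$.

It follows that
$$|\det\mathbf V_M(\Gamma)|=\mathcal V(T)^{M^D}\,\mathcal V(B)^{DM^D}.$$

Suppose that two binary strings first differ at position $j$. The corresponding points are at distance at least $\frac123^{-j^2}$ in $B$ and at least $Q^{-j}$ in $T$. Both bounds are at least $Q^{-j^2}$. There are $M^22^{-j-1}$ such unordered pairs, and $\sum_{j\ge1}j^22^{-j-1}=3$. Hence $\mathcal V(B),\mathcal V(T)\ge Q^{-3M^2}$, and
$$|\det\mathbf V_M(\Gamma)|^{1/(mM)}\ge Q^{-3(D+1)}. \tag{4}$$

*(iii) Perturbation.* Column $(j,\nu)$ of $\mathbf V_M(\mu_0+\lambda\Gamma)$ is a polynomial in $\lambda$ of degree at most $|\nu|$. Its coefficient of $\lambda^{|\nu|}$ is the corresponding column of $\mathbf V_M(\Gamma)$. By multilinearity and (4),
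$$\det\mathbf V_M(\mu_0+\lambda\Gamma)=\det\mathbf V_M(\Gamma)\prod_{l=1}^{mD(M-1)/2}(\lambda-z_l)$$
for some $z_l\in\mathbb C$. Put
$$G_M(\lambda)=\frac1{mM}\sum_l\log^+\frac1{|\lambda-z_l|}.$$
For every $z\in\mathbb C$ we have $\int_{\mathbb R}\log^+(1/|\lambda-z|)\,d\lambda\le2$, so $\int_{\mathbb R}G_M\le D$. By Fatou's lemma, $\liminf_MG_M(\lambda)<\infty$ for almost every $\lambda$. Moreover, (4) gives
$$|\det\mathbf V_M(\mu_0+\lambda\Gamma)|^{1/(mM)}\ge Q^{-3(D+1)}e^{-G_M(\lambda)}.$$
Lemma 5 now shows that $\mu_0+\lambda\Gamma$ is rich for almost every $\lambda$.

*(iv) Consequences.* For fixed $A$, condition (2) is closed under uniform convergence. Rich mechanisms therefore form a Borel set. Its complement meets every line parallel to $\Gamma$ in a null set, which proves (a). In (b), the process can be written as $\mu_0+\lambda\Gamma$, where $\lambda$ is a nondegenerate Gaussian variable independent of the Hölder process $\mu_0$. Conditioning on $\mu_0$ proves (b). ∎

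### 4.3. Proof of Theorem 2

The following lemma is the usual two-constants estimate for a non-pluripolar set.

**Lemma 6** *Let $\mu$ be rich and let $\Omega\subset\mathbb C^{D+1}$ be a connected open neighbourhood of $\mathcal K$. There is $\kappa_0>0$ such that every holomorphic $W$ with $|W|\le\frac12$ on $\Omega$ satisfies $\max_{\mathcal K}|W|\le(\max_E|W|)^{\kappa_0}$.*

**Proof** Otherwise there are such functions $W_j$ with $m_j:=\max_{\mathcal K}|W_j|\in(0,\frac12]$ and $\max_E|W_j|<m_j^{2^j}$. The functions
$$v_j=\frac{\log|W_j|}{\log(1/m_j)}$$
are plurisubharmonic and nonpositive. They satisfy $\max_{\mathcal K}v_j=-1$, and $v_j\le-2^j$ on $E$. Applying Lemma 3 to each subsequence shows that $(v_j)$ is bounded in $L^1_{\rm loc}(\Omega)$. Hence $\sum_j2^{-j}v_j$ is a locally integrable decreasing limit of plurisubharmonic functions, so it is plurisubharmonic. It equals $-\infty$ on $E$, which contradicts Lemma 2. ∎

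**Proof of Theorem 2** For a test function $f$ define
$$W_f(y,a,b,b')=u_f(y,a,b)-u_f(y,a,b').$$
Then
$$w_f(y)=W_f(y,\mu(y)),\qquad\Delta_R(f)\le\max_{\mathcal K}|W_f|. \tag{5}$$
By Definition 1, the functions $W_f$ are holomorphic and uniformly bounded on a small convex complex neighbourhood of $\mathcal K$. After division by a constant, Lemma 6 gives
$$\Delta_R(f)\le C\|w_f\|_\infty^{\kappa_0}.$$

Cauchy's estimates bound each derivative of $W_f$ on $\mathcal K$ uniformly in $f$. If $\mu$ has Hölder exponent $\theta$, the functions $w_f$ are therefore uniformly $\theta$-Hölder. Since $\|w_f\|_\infty\le2$, we have $|w_f|\ge\frac12\|w_f\|_\infty$ on an interval of length at least $c\|w_f\|_\infty^{1/\theta}$. Thus
$$\|w_f\|_\infty^{1+1/\theta}\le C\int_0^1|w_f|,$$
and the first inequality holds with $\kappa=\kappa_0\theta/(1+\theta)$.

For $f=F(\cdot,B)$ we have $\int_0^1|w_f|\le\delta(F)$. Taking the supremum over $B$ proves the second inequality. ∎

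The same derivative bounds show that, for finite $r$,
$$\mu\in C^r\quad\Longrightarrow\quad\sup_f\Big\|\,y\mapsto\int f\,dP^i_y\,\Big\|_{C^r}<\infty,\qquad i\in\{s,t\}. \tag{6}$$

### 4.4. Proof of Theorem 3

We begin by replacing the maximum in (2) with an integral.

**Lemma 7** *If $\mu$ is rich, then $\|q\|\le C^N\int_0^1|q(y,\mu(y))|\,dy$ for all $q$ and $N$ as in Definition 2.*

**Proof** Let $\varepsilon=\max_E|q|$, and let $\theta$ be a Hölder exponent of $\mu$. The function $y\mapsto q(y,\mu(y))$ has $\theta$-Hölder constant at most $C^N\|q\|\le(CA)^N\varepsilon$. Its absolute value is therefore at least $\varepsilon/2$ on an interval of length at least $C^{-N}$. Hence $\varepsilon\le C^N\int_0^1|q(y,\mu(y))|\,dy$, and (2) completes the proof. ∎

**Proof of Theorem 3** *(a)* In the Gaussian model, $u_f$ is the convolution of $f\circ g$ with the standard Gaussian density, evaluated at $(L(y,a),b)$. This convolution is entire, and its modulus at a complex point $z$ is at most $e^{|\operatorname{Im}z|^2/2}$. Hence $W_f$ is entire, and $|W_f|\le2e^{c\rho^2}$ on the polydisc of radius $\rho$ about the origin.

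Cauchy's estimate with $\rho=\sqrt j$ bounds each Taylor coefficient of total degree $j\ge1$ by $2(e^c/\sqrt j)^j$. There are at most $2^{j+D}$ such coefficients. The Taylor polynomial $q_N$ of total degree $N\ge1$ therefore satisfies
$$\max_{\mathcal K}|W_f-q_N|\le\sum_{j>N}(C/\sqrt j)^j\le C^NN^{-N/2}.$$
Suppose that $\int_0^1|w_f|\le\eta$. Applying Lemma 7 to $q_N$ and using $\max_{\mathcal K}|q_N|\le R^N\|q_N\|$, we obtain
$$\max_{\mathcal K}|W_f|\le C^N\big(\eta+N^{-N/2}\big)\qquad\text{for all }N\ge1. \tag{7}$$
Choose the least $N$ with $N^{-N/2}\le\eta$. Then $N\le C\log(1/\eta)/\log\log(1/\eta)$. Now (5) and (7) give the bound for $f$. Taking $f=F(\cdot,B)$ and the supremum over $B$ gives it for $F$.

*(b)* Suppose that $\delta(F)=0$, and let $f=F(\cdot,B)$. Inequality (7) with $\eta=0$ and $N\to\infty$ shows that $W_f=0$ on $\mathcal K$. Since $W_f$ is entire and $\mathcal K$ has interior in $\mathbb R^{D+1}$, we have $W_f\equiv0$. Define
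$$\bar F(c,B)=\mathbb E\,F(g(c,\xi'),B),\qquad \psi(c,v)=F(g(c,v),B)-\bar F(c,B).$$
The Gaussian convolution of $\psi$ at $(L(y,a),b)$ equals $W_f(y,a,b,0)=0$ for all real $y,a,b$. As $L$ is onto, this convolution vanishes everywhere. Equivalently, the Laplace transform of $\psi(x)e^{-|x|^2/2}$ vanishes, so $\psi=0$ almost everywhere. Letting $B$ run through a countable generating algebra proves the equality of kernels.

The converse holds because the law of $\mathsf C$ given $Y$ is the same in both domains and the latent laws are absolutely continuous. ∎

### 4.5. Proof of Corollary 1

**Proof** Let $f=F(\cdot,B)$ and $y\in[0,1]$. Interpolate $w_f$ by a polynomial of degree $r-1$ at $r$ consecutive grid points within distance $r/K$ of $y$. The value of the interpolant at $y$ is at most $C\eta$ in modulus. By (6), the interpolation error is at most $CK^{-r}$. Hence $\|w_f\|_\infty\le C(\eta+K^{-r})$, and Theorem 2 gives the first claim.

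In the Gaussian model, Theorem 3(a) and the trivial bound $\Delta_R(f)\le2$ give $\Delta_R(f)\le C_\kappa\|w_f\|_\infty^\kappa$ for every $\kappa\in(0,1)$. ∎

### 4.6. Proof of Theorem 4

**Proof** *(i) The labels are dense.* Divide $[0,1]$ into $\lfloor\pi_0n/(4\log n)\rfloor$ equal intervals, of length $\ell=O(\log n/n)$. A given sample misses a given interval with probability at most $n^{-4}$. With probability at least $1-2n^{-3}$, both samples meet every interval. On this event every $y$ is within $\ell$ of its nearest label in each sample, and every nearest-label cell has length at most $2\ell$.

*(ii) The constraint is estimated uniformly.* Condition on labels for which (i) holds, and fix a domain $i$. Order its examples $(X_l,Y_l)$ by label, and let $\ell_l$ be the lengths of their cells. For $f\in\{h,h^2\}$, the map $y\mapsto\int f\,dP^i_y$ is uniformly Lipschitz by (6). Hence
$$\int_0^v\Big[f(X_i(y))-\int f\,dP^i_y\Big]dy=\sum_{l\le J(v)}\ell_l\Big[f(X_l)-\int f\,dP^i_{Y_l}\Big]+O(\ell),$$
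where $J(v)$ counts the cells contained in $[0,v]$.

Apply Lemma 4 with $\varphi_l(z,y)=\ell_lz^j\mathbf 1\{l\le J\}$, $\Lambda=4\ell$ and $x=3\log n$. Take a union bound over $J\le n$, $j\in\{1,2\}$ and the two domains. Outside an event of probability $4n^{-2}$, all the displayed quantities are $O((\log n)^{3/2}/\sqrt n)$. For large $n$ they are at most $\tau_n/2$ in modulus.

Since $w_f=0$ for $f\in\{h^*,(h^*)^2\}$, the predictor $h^*$ is feasible. Moreover, every feasible $h$ satisfies
$$\sup_v\Big|\int_0^vw_f\Big|\le2\tau_n,\qquad f\in\{h,h^2\}. \tag{8}$$

*(iii) Feasible predictors transfer.* The Landau–Kolmogorov inequality on $[0,1]$ states that
$$\|G'\|_\infty\le C_r\big(\rho^{-1}\|G\|_\infty+\rho^r\|G^{(r+1)}\|_\infty\big),\qquad0<\rho\le1.$$
Take $G(v)=\int_0^vw_f$ and $\rho=\tau_n^{1/(r+1)}$. By (6) and (8), $\|w_f\|_\infty\le C\tau_n^{r/(r+1)}$. For large $n$, Theorem 3(a) then gives
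$$\Delta_R(h),\ \Delta_R(h^2)\le n^{-\frac r{2r+2}+\frac\epsilon2}.$$
The conditional risk at label $y$ is $u_{h^2}-2yu_h+y^2$. Therefore, for every feasible $h$ and every $\beta$ with values in $[-R,R]^p$,
$$|\mathcal R_\beta(h)-\mathcal R_{\beta_s}(h)|\le3n^{-\frac r{2r+2}+\frac\epsilon2}. \tag{9}$$

*(iv) The source risk is small.* Apply Lemma 4 to the source sample, without conditioning, with $\varphi_l(z,y)=(z^2-2yz)/n$ and $x=3\log n$. The omitted term $y^2$ is common to all predictors. Outside a further event of probability $n^{-3}$, the feasibility of $h^*$ gives
$$\mathcal R_{\beta_s}(\hat h)\le\mathcal R_{\beta_s}(h^*)+O\big(\sqrt{\log n/n}\big).$$
Combining this with (9) proves the bound. The total failure probability is below $1/n$ for large $n$. If $\mu\in C^\infty$, apply the result with $\epsilon/2$ and a sufficiently large $r$. ∎

### 4.7. Proof of Proposition 1

With a test function $f$ we associate the binary encoder that outputs $1$ with probability $(1+f(x))/2$. The total variation distance between two of its output laws is half the difference of the corresponding values of $u_f$. The next lemma supplies the test functions for (a) and (c).

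**Lemma 8** *There is $C_0$ with the following property, where $A_N=(C_0\sqrt N)^N$. For each real polynomial $q$ of total degree at most $N\ge1$ in one or two variables, there is a real function $f$ with $|f|\le A_N\|q\|$ and*
$$\mathbb Ef(x+\zeta)=q(x)e^{-|x|^2/4},$$
*where $\zeta$ is a standard Gaussian vector.*

**Proof** Let $u(z)=q(z)e^{-z\cdot z/4}$ and $f(x)=\mathbb Eu(x+\mathrm i\zeta)$. The function $f$ is real by the symmetry of $\zeta$. The Fourier transform of $u$ is a polynomial times $e^{-|\omega|^2}$. Averaging over $\mathrm i\zeta$ multiplies it by $e^{|\omega|^2/2}$, and Gaussian convolution removes this factor. This proves the identity. For the bound, note that
$$|u(x+\mathrm i\zeta)|\le3^N\|q\|\,(1+|x|^N+|\zeta|^N)\,e^{(|\zeta|^2-|x|^2)/4}.$$
Both $\sup_x|x|^Ne^{-|x|^2/4}$ and $\mathbb E(1+|\zeta|^N)e^{|\zeta|^2/4}$ are at most $(C\sqrt N)^N$, and $\mathbb Ee^{|\zeta|^2/4}\le2$. ∎

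**Proof of Proposition 1** *(a)* By Lemma 8, some test function has $u_f=b_1^Ne^{-b_1^2/4}/A_N$. Its encoder satisfies $\Delta_R(F_N)\le\eta_N:=R^N/A_N$. Comparing $b_1=2R$ with $b_1=0$ gives
$$\Delta_{2R}(F_N)\ge2^{N-1}e^{-R^2}\eta_N .$$
Since $\log(1/\eta_N)\sim\frac12N\log N$, we have $\eta_N^{-1/\log\log(1/\eta_N)}=e^{(1/2+o(1))N}$. The claim follows for large $N$ because $\log2>\frac12$.

*(b)* Gaussian densities with distinct means are linearly independent in $L^1$. Hence a bounded $f$ can be chosen with any prescribed values of $u_f$ at finitely many means. Prescribe the value $0$ at all observed means. Prescribe two different values at two unobserved means $(\alpha(y),b)$ and $(\alpha(y),b')$, where $y$ is one of the labels and $b,b'\in[-1,1]^p$. Finally rescale $f$ so that $|f|\le1$.

*(c)* The real polynomials $q(a_1,b_1)$ of total degree at most $N$ that are divisible by $b_1$ form a space of dimension $d_N=N(N+1)/2$. For such a $q$, put $u=q\,e^{-(a_1^2+b_1^2)/4}$ and
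$$w(y)=u(\alpha_1(y),\beta_{s,1}(y))-u(\alpha_1(y),\beta_{t,1}(y)).$$
By counting dimensions, we can choose $\|q\|=1$ so that the first $d_N-1$ Chebyshev coefficients of $w$ on $[0,1]$ vanish.

The function $w$ is holomorphic and bounded by $C^N$ on a fixed Bernstein ellipse with parameter $\rho>1$. Its $j$-th Chebyshev coefficient is therefore at most $2C^N\rho^{-j}$ in modulus [25, Theorem 8.1]. It follows that $\|w\|_\infty\le e^{-cN^2}$ for large $N$.

On the other hand, $\alpha_1([0,1])\times[-1,1]$ is a nondegenerate rectangle. Expanding $q$ in products of Chebyshev polynomials shows that $\max|q|\ge C^{-N}$ on it, so $\max|u|\ge C^{-N}$ there as well. Also $u(a_1,0)=0$. The test function with $u_f=u/A_N$, given by Lemma 8, has both required properties.

*(d)* Convolution with the standard Laplace density inverts $\prod_l(1-\partial_l^2)$. Hence every smooth compactly supported function of $(a,b)$ is a constant multiple of some $u_f$.

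The two observed curves $y\mapsto(\alpha(y),\beta_i(y))$ are compact and $C^1$. Their projections to the $(a_1,b_1)$-plane have area zero. Some point $(\alpha(y),b)$ with $b\in[-1,1]^p$ therefore lies on neither curve. Choose a smooth bump that is nonzero at this point and vanishes on both curves and at another point $(\alpha(y),b')$ with $b'\in[-1,1]^p$. Its encoder has $\delta(F)=0<\Delta_1(F)$. ∎

### 4.8. Proof of Proposition 2

**Proof** By the proof of Theorem 3(b), it suffices to show that $w_f=0$ on $[0,1]$ implies $W_f\equiv0$. Here $W_f$ does not depend on its first argument, so we regard it as an entire function on $\mathbb C^D$. By analytic continuation, $W_f(\mu(y))=0$ for all real $y$. Define
$$\chi_j(z)=\frac{1-e^{-2\vartheta_j}z_j}{1+e^{-2\vartheta_j}z_j},\qquad G(z)=W_f(\mu_*+\mathbf M\chi(z))=\sum_\nu G_\nu z^\nu .$$
The series converges absolutely near $z=0$. Substituting $z_j=e^{-2\omega_jy}$ gives
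$$\sum_\nu G_\nu e^{-2\langle\nu,\omega\rangle y}=0\qquad\text{for all large }y.$$

The exponents $\langle\nu,\omega\rangle$ are distinct, and only finitely many lie below any given bound. If some coefficient were nonzero, take the one with the smallest exponent. Dividing by its exponential and letting $y\to\infty$ would show, by dominated convergence, that it is zero. Hence $G=0$ near the origin.

The real map $z\mapsto\mu_*+\mathbf M\chi(z)$ is a submersion at $0$. Thus $W_f$ vanishes on an open subset of $\mathbb R^D$, and so $W_f\equiv0$. ∎
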